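# Which Normalization Floors Force Radial Balance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-Huber training divides each sampled correction by a smoothed version of its magnitude. For a fixed law, the expected update is known to vanish on an interval of smoothing floors exactly when the corrections are radially balanced. We replace this criterion by sharp inequalities that hold for every set of floors, finite or infinite. The main one is a sum rule: the imbalance at the scale of each cancellation floor, summed over all such floors, is at most a constant times the total imbalance. We also determine, up to constants independent of dimension and of the floors, how much imbalance and drift can remain at any other floor. A single centered scalar correction attains both bounds. It follows that a set of floors forces balance exactly when $\sum\min(\sigma,1/\sigma)$ diverges, and that every other set is the complete cancellation set of an imbalanced law. We also obtain the optimal stability rate under approximate stationarity and the minimax error of a finite sweep. Finally, at the exact flow map for data with a positive $C^3$ density, one floor schedule suffices: the conditional field vanishes everywhere if and only if the data are Gaussian.

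## 1 Introduction

Take a scalar correction equal to $5$, $-9$ or $16$ with odds $78:70:15$. Its mean is zero. At floor $12$, pseudo-Huber normalization divides the three values by $13$, $15$ and $20$, and the mean is again zero, since $30-42+12=0$. A check of the linear update and of this normalized update would find both stationary. As the floor tends to zero, however, the normalized mean tends to $23/163$.

Anonymous (2026, Theorem 2) identified the condition that rules out such behavior. Let $H$ be an integrable Jacobian-weighted correction and $R$ the correction magnitude. The field $\mathbb E[H/\sqrt{R^2+\tau^2}]$ vanishes on an open interval of floors $\tau$ if and only if $\mathbb E[H\mid R]=0$, a property called *radial balance*. When balance fails, the cancellation floors are isolated. That theorem draws no conclusion from finitely many floors or from fields that are only small. It also leaves open which isolated sets can occur.

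We answer these questions with one two-sided estimate. After defining the imbalance at a given scale (Section 3), we bound the imbalance and drift compatible with stationarity on an arbitrary set of floors, and we construct laws that match the bounds (Section 4). The interval criterion is a limiting case. We then treat approximate stationarity and the placement of a finite sweep (Section 5). These results cover all weights $(R^2+\tau^2)^{-p}$ with $0<p\le1$. For the conditional laws generated by a Gaussian interpolation path, we show that one pseudo-Huber floor per condition already forces balance, even if that floor is zero (Section 6).

## 2 Related work

Pseudo-Huber losses (Song and Dhariwal, 2024), tangent normalization (Lu and Song, 2025) and adaptive power weights (Geng et al., 2025) all rescale a correction by a function of its magnitude. The closest work is Anonymous (2026), from which we take the fixed-law setting and the notion of radial balance. Its proof uses injectivity of the generalized Stieltjes transform (Gomilko and Tomilov, 2023).

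**Relation to function theory.** Blaschke-type divergence conditions are classical in completeness problems for simple fractions and for translates (Achieser, 1956; Faxén, 1981). The sufficiency half of Corollary 2 belongs to that tradition. Hansmann and Katriel (2011) bound Blaschke sums for Cauchy transforms normalized at one point. Our sum rule is closer in form to the Bohr–Favard and Müntz–Jackson inequalities (Achieser, 1956; Newman, 1965), with a resolution that varies with scale. For $p=1$ the kernel is rational, and the Blaschke factor in our drift bound is familiar from rational interpolation. To our knowledge, the sum rule and the matching bounds for fractional order, uniform over all sets of floors, are new.

The proofs use two established ideas. One is contour inversion of the generalized Stieltjes transform (Sumner, 1949; Schwarz, 2005). The other is to control a function divisible by an inner function through its mean oscillation, as in the work of Dyakonov (1997, 1998). Corollary 4 uses Zolotarev's extremal problem (Beckermann and Townsend, 2017). Related stability questions for Laplace transforms are studied by Lederman and Steinerberger (2016) and Brown and Grabovsky (2024).

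**Relation to Gaussian characterizations.** Anonymous (2026) gives one mixture whose exact flow map is not stationary. Heilmann and Ochs (2026) observe that mean and geometric-median velocities agree for Gaussian data. In one dimension, Barnes et al. (2023) show that symmetric posteriors, or a linear posterior median, force a Gaussian prior. Theorem 5 assumes neither symmetry nor linearity and holds in every dimension, but it uses a sequence of noise levels.

## 3 The normalized field and its imbalance

A *law* is the joint distribution of a real random vector $H$ with $\mathbb E\|H\|<\infty$ and a finite random variable $R\ge0$. In consistency learning, $H=J^\top U$ and $R=\|U\|$, where $U$ is the sampled correction and $J$ is the parameter Jacobian. Fix $p\in(0,1]$ and define the slope-matched field

$$G(\tau)=\mathbb E\big[H(1+R^2/\tau^2)^{-p}\big],\qquad \tau>0. \tag{1}$$

At $p=1/2$, this is $\tau$ times the pseudo-Huber field. The score $U/(\|U\|+\tau^2)$ corresponds to $p=1$ with $R=\|U\|^{1/2}$.

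**Imbalance at a scale.** Put

$$M(r)=\mathbb E[H\mathbf 1_{\{R\le r\}}],\qquad m=\mathbb E\big\|\mathbb E[H\mid R]\big\|,\qquad I(\tau)=\frac2\pi\int_0^\infty\|M(r)\|\frac{\tau\,dr}{r^2+\tau^2}. \tag{2}$$

We call $m$ the *total imbalance*. The *imbalance at scale $\tau$*, $I(\tau)$, is the average size of the update obtained by discarding corrections above a random threshold with median $\tau$. We have $0\le I(\tau)\le m\le\mathbb E\|H\|$. Since $M$ is right-continuous, each of the conditions $m=0$ and $I(\tau)=0$ is equivalent to radial balance.

**Sets of floors.** The zeros of the analytic function $G$ are its *cancellation floors*. Let $T$ be a multiset of positive floors. A law is *stationary on $T$* if $G$ vanishes at each member of $T$, to at least its multiplicity. Define

$$N_T(\tau)=\sum_{\sigma\in T}\frac{2\sigma\tau}{\sigma^2+\tau^2},\qquad \Pi_T(\tau)=\prod_{\sigma\in T}\frac{|\tau-\sigma|}{\tau+\sigma}. \tag{3}$$

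Infinite sums and products are limits over finite submultisets. The quantity $N_T(\tau)$ is an effective count of the floors near $\tau$. A floor that contributes $a$ to the sum contributes $e^{-\operatorname{artanh}a}$ to the product, so $\Pi_T\le e^{-N_T}$.

## 4 Stationarity on an arbitrary set of floors

We keep the law fixed and ask what stationarity on $T$ implies at other scales.

**Theorem 1** (Sharp bounds for every set of floors). *There are constants $c_p,C_p>0$, depending only on $p\in(0,1]$, such that the following hold for every multiset $T$ and every $\tau>0$.*

*(a) Every law stationary on $T$ satisfies the sum rule*

$$\sum_{\sigma\in T}I(\sigma)\le C_p\,m. \tag{4}$$

*(b) Every such law also satisfies*

$$I(\tau)\le \frac{C_p\,m}{1+N_T(\tau)},\qquad \|G(\tau)\|\le \frac{C_p\,m\,\Pi_T(\tau)}{(1+N_T(\tau))^{1-p}}. \tag{5}$$

*Both right sides are read as zero when $N_T(\tau)=\infty$.*

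*(c) If $N_T(\tau)<\infty$, there is a centered scalar random variable $U$ with a density such that the law $(H,R)=(U,|U|)$ has $m=\mathbb E|U|>0$ and has exactly $T$ as its multiset of cancellation floors. This law satisfies the reverse of both inequalities in (5), with $c_p$ in place of $C_p$. If $\tau\in T$, it also satisfies the reverse of (4) with $c_p$.*

Appendices A.1–A.4 contain the proof. For pseudo-Huber normalization, the theorem gives

$$\sup\big\{\|G(\tau)\|:\ \text{stationary on }T,\ \mathbb E\|H\|\le1\big\}\ \asymp\ \frac{\Pi_T(\tau)}{\sqrt{1+N_T(\tau)}},$$

with absolute constants.

**Drift and imbalance.** Stationarity at $n$ floors within a factor of two of $\tau$ makes the drift at $\tau$ exponentially small in $n$. The imbalance can remain of order $m/n$. A sweep therefore controls nearby fields much better than it controls radial balance.

The sum rule adds information across scales. For geometrically spaced floors, $N_T$ stays bounded and the first bound in (5) says little. Yet (4) shows that, over the whole half-line, an imbalanced law has at most $C_p/\varepsilon$ cancellation floors with $I(\sigma)\ge\varepsilon m$.

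**Corollary 2** (Floors that force balance). *Stationarity on $T$ implies radial balance for every law if and only if*

$$\sum_{\sigma\in T}\min(\sigma,1/\sigma)=\infty.$$

*The multisets for which this sum is finite are precisely the complete cancellation multisets of imbalanced laws.*

*Proof.* The sum lies between $N_T(1)/2$ and $N_T(1)$. If it diverges, (5) gives $I(1)=0$. If it converges, apply Theorem 1(c). □

Any set with a positive accumulation point has a divergent sum, which recovers the interval criterion and the isolation of zeros. The floors $1,2,3,\dots$ also force balance. The floors $1,4,9,\dots$ do not, and neither does the two-sided sweep $\{2^j:j\in\mathbb Z\}$.

**Corrections without moments.** For $p=1/2$, the unscaled field $\mathbb E[H/\sqrt{R^2+\tau^2}]$ equals the field (1) of the law $(H/R,1/R)$ at floor $1/\tau$. When $H=J^\top U$ and $U=0$, we take this pair to be $(0,1)$. The quantities in (3) are unchanged when all floors are inverted, and $\|H/R\|\le\|J\|_{\rm op}$. The drift bound therefore holds for the unscaled field with $\mathbb E\|J\|_{\rm op}$ in place of $m$, without any moment assumption on $U$.

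## 5 Approximate stationarity and finite sweeps

Below, $\lesssim$ and $\asymp$ hide constants that depend only on $p$. We first replace exact vanishing on an interval by a tolerance.

**Corollary 3** (Optimal stability). *Let $0<\varepsilon\le1/2$. If $\|G\|\le\varepsilon m$ on $[\tau,2\tau]$, then $I(\tau)\lesssim m/\log(1/\varepsilon)$. For each $\varepsilon$, some imbalanced law satisfies the hypothesis and the reverse bound.*

*Proof.* Rescale so that $\tau=1$. The functions $G$ and $M$ depend linearly on the vector measure $\mathbb E[H\mathbf 1_{\{R\in\cdot\}}]$, whose total variation is $m$. Every finite vector measure arises from some law in this way.

Let $T=\{\sigma_j=1+j/n:0\le j\le n\}$. Then

$$\Pi_{T\setminus\{\sigma_j\}}(\sigma_j)\ge \frac{j!\,(n-j)!}{(4n)^n}\ge(8e)^{-n}.$$

By Theorem 1(c), there is a scalar measure of total variation $\lesssim(n+1)(8e)^n$ whose field equals one at $\sigma_j$ and zero on the rest of $T$. Multiply it by $G(\sigma_j)$ and sum over $j$. The sum has total variation $\lesssim\varepsilon me^{4n}$, and subtracting it makes the original law stationary on $T$. Since $N_T(1)\ge4(n+1)/5$, Equation (5) gives

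$$I(1)\lesssim m/n+\varepsilon me^{4n}.$$

Choose $n=\lceil\log(1/\varepsilon)/8\rceil$.

For sharpness, use Theorem 1(c) with $n$ copies of the floor $1$. This law has $I(1)\ge c_pm/(n+1)$, and (5) gives $\|G\|\le C_p3^{-n}m$ on $[1,2]$. Take the least $n\ge1$ with $C_p3^{-n}\le\varepsilon$. □

We next choose $n$ floors to control the drift throughout a range $[\alpha,\beta]$. Let $K$ be the complete elliptic integral of the first kind, as a function of the modulus, and put

$$\gamma=\frac{\pi K(\alpha/\beta)}{K(\sqrt{1-\alpha^2/\beta^2})}\ \ge\ \frac{\pi^2}{2\log(4\beta/\alpha)}.$$

By Zolotarev's solution, the minimum $z_n=\min_{|T|=n}\max_{[\alpha,\beta]}\Pi_T$ is attained, and $z_n^2$ is the Zolotarev number of $[-\beta,-\alpha]$ and $[\alpha,\beta]$. It satisfies $e^{-n\gamma}\le z_n\le2e^{-n\gamma}$ (Beckermann and Townsend, 2017, Section 3).

**Corollary 4** (Minimax sweep). *For $\beta\ge2\alpha>0$ and $n\ge1$,*

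$$\inf_{|T|=n}\ \sup\big\{\|G(\tau)\|:\ \tau\in[\alpha,\beta],\ \text{stationary on }T,\ m\le1\big\}\ \asymp\ \frac{e^{-n\gamma}}{(1+n\gamma)^{1-p}}.$$

*Proof.* For every $T$, some $\tau\in[\alpha,\beta]$ has $\Pi_T(\tau)\ge z_n$, and hence $N_T(\tau)\le\log(1/z_n)$. Theorem 1(c) gives the lower bound.

Now let $T$ attain $z_n$ and fix $\tau\in[\alpha,\beta]$. Choose an interval of length $\log2$ in $[\log\alpha,\log\beta]$ that contains $\log\tau$. Integrate over it the inequality

$$\log(1/z_n)\le\sum_{\sigma\in T}\operatorname{artanh}\operatorname{sech}(u-\log\sigma).$$

The function $\operatorname{artanh}\operatorname{sech}u$ has an integrable singularity at zero and is $O(e^{-|u|})$ at infinity. Each term therefore contributes $\lesssim\operatorname{sech}(\log\tau-\log\sigma)$. Thus $\log(1/z_n)\lesssim N_T(\tau)$, and (5) gives the upper bound. □

## 6 A single floor at the exact flow map

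No finite sweep forces balance for an arbitrary law. The conditional laws along an interpolation path, however, all come from one data distribution, and this constraint makes one floor schedule enough.

Let $Z\sim N(0,\mathrm{Id})$ in $\mathbb R^d$, and let $Y$ be independent of $Z$ with a positive $C^3$ density $\rho$. Set $X_t=(1-t)Z+tY$, $V=Y-Z$ and $v(x,t)=\mathbb E[V\mid X_t=x]$. The exact map $f_*(x,t)$ is the position at time one of the trajectory of $v$ through $(x,t)$. Appendix A.5 shows that, for each $x$, it is defined and differentiable when $t$ is close to one. Its correction and conditional field are

$$U=\partial_tf_*+D_xf_*\,V=D_xf_*\,(V-v),\qquad B_\tau(x,t)=\mathbb E\Big[\frac{U}{\sqrt{\|U\|^2+\tau^2}}\,\Big|\,X_t=x\Big].$$

We allow $\tau=0$, with $0/0=0$.

**Theorem 5** (One floor schedule forces Gaussian data). *The following are equivalent.*

1. *The law of $Y$ is Gaussian.*
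2. *The conditional law of $(U,\|U\|)$ is radially balanced at every $(x,t)$ with $0<t<1$ where $f_*$ is defined.*
3. *For each $x$ in a dense set, there are times $t_j\uparrow1$ and floors $\tau_j\ge0$ with $B_{\tau_j}(x,t_j)=0$.*

*Moreover, for every such density $\rho$ and every fixed $\tau\ge0$,*

$$B_\tau(x,t)=-\kappa_{d,\tau}(1-t)^3\,\nabla\Delta\log\rho(x)+o\big((1-t)^3\big)\qquad(t\uparrow1), \tag{6}$$

*where $\kappa_{d,\tau}>0$ depends only on $d$ and $\tau$.*

Thus, for non-Gaussian data, no schedule $\tau(x,t)\ge0$ makes the conditional field vanish almost everywhere. This includes the zero floor, which the all-floor criterion does not cover. The density assumption holds for any data distribution after adding Gaussian noise of positive variance.

## 7 Scope and limitations

Theorem 1 concerns a fixed law and does not describe how that law changes during training. Its rates are sharp for every set of floors, but we have not optimized its constants, and we do not treat $p>1$. Applying Corollary 3 to measured fields requires a separate bound on sampling error.

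Theorem 5 concerns conditional fields in the differential limit. Projection through a particular network Jacobian can cancel a nonzero conditional field. The proof uses times approaching the data endpoint, and we do not know whether stationarity at one interior time and one floor suffices. None of these results ranks losses by sample quality.

## References

N. I. Achieser. *Theory of Approximation*. Ungar, 1956.

Anonymous. When Does Loss Normalization Preserve Stationarity in Consistency Learning? Submission to ICLR 2027, 2026.

L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor. $L^1$ Estimation: On the Optimality of Linear Estimators. arXiv:2309.09129, 2023.

B. Beckermann and A. Townsend. On the Singular Values of Matrices with Displacement Structure. SIAM Journal on Matrix Analysis and Applications, 38, 2017. arXiv:1609.09494.

H. J. Brown and Y. Grabovsky. On Feasibility of Extrapolation of Completely Monotone Functions. arXiv:2401.15178, 2024.

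K. M. Dyakonov. Equivalent Norms on Lipschitz-Type Spaces of Holomorphic Functions. Acta Mathematica, 178, 1997.

K. M. Dyakonov. Besov Spaces and Outer Functions. Michigan Mathematical Journal, 45, 1998.

B. Faxén. On Approximation by Translates and Related Problems in Function Theory. Arkiv för Matematik, 19, 1981.

Z. Geng, M. Deng, X. Bai, J. Z. Kolter, and K. He. Mean Flows for One-Step Generative Modeling. arXiv:2505.13447, 2025.

A. Gomilko and Y. Tomilov. To the Theory of Generalized Stieltjes Transforms. arXiv:2210.03474v2, 2023.

M. Hansmann and G. Katriel. From Spectral Theory to Bounds on Zeros of Holomorphic Functions. arXiv:1103.1487, 2011.

P.-H. Heilmann and P. Ochs. Euclidean Distance-Based Flow Matching. arXiv:2610.18534, 2026.

R. R. Lederman and S. Steinerberger. Stability Estimates for Truncated Fourier and Laplace Transforms. arXiv:1605.03866, 2016.

C. Lu and Y. Song. Simplifying, Stabilizing and Scaling Continuous-Time Consistency Models. ICLR, 2025.

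D. J. Newman. A Müntz–Jackson Theorem. American Journal of Mathematics, 87, 1965.

J. H. Schwarz. The Generalized Stieltjes Transform and Its Inverse. Journal of Mathematical Physics, 46, 2005. arXiv:math-ph/0405050.

Y. Song and P. Dhariwal. Improved Techniques for Training Consistency Models. ICLR, 2024.

D. B. Sumner. An Inversion Formula for the Generalized Stieltjes Transform. Bulletin of the American Mathematical Society, 55, 1949.

# A Proofs

## A.1 Logarithmic coordinates and inversion

Let $S=\{z:|\operatorname{Im}z|<\pi/2\}$. For a point with imaginary part $\theta$, write $\delta=\cos\theta$. Since $\delta\asymp\pi/2-|\theta|$,

$$\int_0^{\pi/2}\delta^{p-1}e^{-\lambda\delta}\,d\theta\lesssim(1+\lambda)^{-p},\qquad\lambda\ge0. \tag{7}$$

Define the vector measure $\nu(E)=\mathbb E[H\mathbf 1_{\{\log R\in E\}}]$ on $[-\infty,\infty)$. Its variation $|\nu|$ has mass $m$. Using principal powers, put

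$$k(z)=(1+e^{-2z})^{-p},\qquad g(z)=\int k(z-s)\,\nu(ds),\qquad\mu(u)=\nu([-\infty,u]),$$

where $k(z-s)=1$ for $s=-\infty$. The function $g$ is holomorphic on $S$, is bounded on closed substrips, and satisfies $g(\bar z)=\overline{g(z)}$. On the real line,

$$g(u)=G(e^u),\qquad \mu(u)=M(e^u),\qquad I(e^v)=\frac1\pi\int\|\mu(u)\|\operatorname{sech}(u-v)\,du.$$

For $z=x+i\theta$, we have $|1+e^{-2z}|=2e^{-x}(\sinh^2x+\delta^2)^{1/2}$ and $k'(z)=2pe^{-2z}(1+e^{-2z})^{-p-1}$. Consequently, on $\overline S\setminus\{\pm i\pi/2\}$,

$$|k(x+i\theta)|\lesssim1+(|x|+\delta)^{-p},\qquad|k'(x+i\theta)|\lesssim(|x|+\delta)^{-1-p}. \tag{8}$$

Integrating the derivative vertically gives, for $0\le\theta\le\theta'\le\pi/2$,

$$|k(x+i\theta')-k(x+i\theta)|\lesssim\min\big\{(|x|+\cos\theta')^{-p},\ \cos\theta\,|x|^{-1-p}\big\}. \tag{9}$$

**Lemma 6** (Contour inversion). *Let $w(\theta)=\pi^{-1}(1+e^{-2i\theta})^{p-1}$, so that $|w(\theta)|=\pi^{-1}(2\delta)^{p-1}$. For $x\ne0$,*

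$$\int_{-\pi/2}^{\pi/2}k(x+i\theta)w(\theta)\,d\theta=\mathbf 1_{\{x>0\}}, \tag{10}$$

*and the integral of the absolute value is $\lesssim1+|x|^{-p/2}$. For almost every $u$,*

$$\mu(u)=\int_{-\pi/2}^{\pi/2}g(u+i\theta)w(\theta)\,d\theta. \tag{11}$$

*Proof.* For $0<x\le\infty$, substitute $\zeta=e^{-2i\theta}$. The integral becomes the circle mean of $(1+e^{-2x}\zeta)^{-p}(1+\zeta)^{p-1}$. For $x<0$, substitute $\zeta=e^{2i\theta}$ to obtain the circle mean of $e^{2px}\zeta(1+e^{2x}\zeta)^{-p}(1+\zeta)^{p-1}$. Both functions belong to the Hardy space $H^1$ of the disc. Their means are therefore their values at zero, namely $1$ and $0$.

The absolute bound follows from (8) and $(|x|+\delta)^{-p}\le(|x|\delta)^{-p/2}$. Since $\int(1+|u-s|^{-p/2})\,|\nu|(ds)$ is finite for almost every $u$, Fubini's theorem gives (11). □

## A.2 Dividing out the cancellation floors

Let $T$ be finite, and put

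$$N(u)=N_T(e^u)=\sum_{\sigma\in T}\operatorname{sech}(u-\log\sigma),\qquad b(z)=\prod_{\sigma\in T}\frac{e^z-\sigma}{e^z+\sigma}.$$

Each factor of $b$ equals $\tanh((z-\log\sigma)/2)$, and $|\tanh((x+i\theta)/2)|^2=(\cosh x-\delta)/(\cosh x+\delta)$. Also, $\log\operatorname{sech}$ is $1$-Lipschitz. Hence

$$-\log|b(u+i\theta)|=\sum_{\sigma\in T}\operatorname{artanh}\big(\delta\operatorname{sech}(u-\log\sigma)\big)\ge\delta N(u),\qquad N(u)\le e^{|u-v|}N(v). \tag{12}$$

The harmonic-measure densities of the two boundary lines of $S$, seen from $i\theta$, add up to the probability density

$$P_\delta(y)=\frac{\delta\cosh y}{\pi(\sinh^2y+\delta^2)}\lesssim\frac{\delta e^{-|y|/2}}{y^2+\delta^2}.$$

Set $\bar p=p$ if $p<1$ and $\bar p=1/2$ if $p=1$, and define the integrable majorant

$$\Psi(x)=\min\{|x|^{-\bar p},|x|^{-1-p/2}\}.$$

For $p<1$, write $k^*(x)=k(x+i\pi/2)$ and $g^*(u)=\int k^*(u-s)\,\nu(ds)$. By (8), this integral converges absolutely for almost every $u$.

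**Lemma 7** (Cancellation bounds the transform). *Suppose the law is stationary on the finite multiset $T$. For $z=u+i\theta$ with $0\le\theta<\pi/2$,*

$$\big(e^{\delta N(u)}-1\big)\|g(z)\|\lesssim\delta^{-p}\int_{\mathbb R}\Psi\Big(\frac{u-s}{\delta}\Big)|\nu|(ds). \tag{13}$$

*If $p=1$, then $\|g(0)\|\le2m|b(0)|$. If $p<1$, then*

$$\|g(z)\|\le|b(z)|\int P_\delta(y)\,\|g^*(u-y)\|\,dy. \tag{14}$$

*Proof for $p<1$.* The quotient $f=g/b$ is holomorphic on $S$ and bounded on closed substrips. For $1/2\le\lambda<1$, the Poisson formula for $f(\lambda\,\cdot)$ and conjugate symmetry give

$$\|f(\lambda z)\|\le\int\lambda^{-1}P_\delta(u-v/\lambda)\,\|f(v+i\lambda\pi/2)\|\,dv.$$

As $\lambda\uparrow1$, $|b|$ tends to one uniformly on the line of integration. By (9), $g(\cdot+i\lambda\pi/2)-g^*$ tends to zero in $L^1(\mathbb R)$. The weights converge pointwise and are bounded by $C(z)e^{-|v|}$, and $e^{-|v|}\|g^*(v)\|$ is integrable by (8). Passing to the limit proves (14).

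Add and subtract $g(z)$ inside the norm in (14), and use (12). This gives

$$\big(e^{\delta N(u)}-1\big)\|g(z)\|\le\int_{\mathbb R}O(u-s)\,|\nu|(ds),\qquad O(x)=\int P_\delta(y)\,|k^*(x-y)-k(x+i\theta)|\,dy.$$

The atom at $-\infty$ cancels in the difference. It remains to show that $O(x)\lesssim\delta^{-p}\Psi(x/\delta)$.

If $|x|\le\delta$, Equation (8) gives $O(x)\lesssim\delta^{-p}+\int P_\delta(y)|x-y|^{-p}dy\lesssim\delta^{-p}$. Here we used $P_\delta\lesssim1/\delta$ on $|x-y|\le\delta$.

If $|x|>\delta$, split the integral at $|y|=|x|/2$. On the inner part, the difference is $\lesssim(|y|+\delta)|x|^{-1-p}$, which contributes $\lesssim\delta|x|^{-1-p}\log(2|x|/\delta)$. The outer part contributes at most a constant times

$$\int_{|y|>|x|/2}\frac{\delta e^{-|y|/2}}{y^2}\big(1+|x|^{-p}+|x-y|^{-p}\big)\,dy\lesssim\delta|x|^{-1-p}.$$

Since $\log(2|x|/\delta)\lesssim(|x|/\delta)^{p/2}$, Equation (13) follows.

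*Proof for $p=1$.* The claims are trivial at a zero of $b$, so assume that $\zeta=e^z\notin T$. Let $\mathcal B(\xi)=\prod_{\sigma\in T}(\xi-\sigma)/(\xi+\sigma)$, which satisfies $\mathcal B(-\xi)=1/\mathcal B(\xi)$. For $r=e^s\ge0$, consider the rational function

$$\xi\longmapsto\frac{\xi^2}{\xi^2+r^2}\cdot\frac1{\mathcal B(\xi)}\cdot\frac{2\operatorname{Re}\zeta}{(\xi-\zeta)(\xi+\bar\zeta)}.$$

It is $O(|\xi|^{-2})$ at infinity, so its residues sum to zero. They are as follows.

- The residues at $\zeta$ and $-\bar\zeta$ are $k(z-s)/b(z)$ and $-\overline{k(z-s)b(z)}$.
- The residue at $\sigma\in T$ is a linear combination of derivatives of $\xi^2/(\xi^2+r^2)$ at $\sigma$, of orders below the multiplicity. The coefficients do not depend on $r$, so this residue integrates to zero against $\nu$.
- For $r>0$, we have $|\mathcal B(\pm ir)|=1$, so the moduli of the residues at $\pm ir$ sum to $r\operatorname{Re}\zeta\,(|\zeta-ir|^{-2}+|\zeta+ir|^{-2})=\pi P_\delta(u-s)$. For $r=0$, these poles are absent.

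Integrating against $\nu$ and applying the triangle inequality gives

$$\big(|b(z)|^{-1}-|b(z)|\big)\|g(z)\|\le\pi\int_{\mathbb R}P_\delta(u-s)\,|\nu|(ds).$$

This implies (13), because $P_\delta(x)\lesssim\delta^{-1}\Psi(x/\delta)$. At $z=0$, the bounds $\pi P_1\le1$ and $\|g(0)\|\le m$ give $\|g(0)\|\le2m|b(0)|$. □

## A.3 The upper bounds

We prove Theorem 1(a) and (b) for finite $T$. Limits over finite submultisets then give the general case. Put

$$L(u)=\max\{1,N(u)\},\qquad A(u)=\int_{\mathbb R}L(u)\,\Psi\big(L(u)(u-s)\big)\,|\nu|(ds).$$

For $|u-s|\le1$, Equation (12) gives $L(u)\asymp L(s)$, so the integrand is $\lesssim L(s)\Psi(L(s)(u-s))$. For $|u-s|>1$, it is at most $|u-s|^{-1-p/2}$. Integrating first in $u$ yields

$$\int A(u)\,du\lesssim m. \tag{15}$$

**The sum rule.** We show that $N(u)\|\mu(u)\|\lesssim A(u)$ almost everywhere. Fix $u$, and write $N=N(u)$, $L=L(u)$ and $\theta_0=\arccos(1/L)$. We first claim that

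$$N\|g(u+i\theta)\|\lesssim L^pe^{-\delta L/2}A(u),\qquad0\le\theta\le\theta_0. \tag{16}$$

If $N<1$, then $\theta=0$, and (16) follows from (13) and $e^N-1\ge N$. If $N\ge1$, then $N=L$ and $\delta L\ge1$. In this case

$$\delta^{-p}\Psi(x/\delta)\le L^p(\delta L)^2\Psi(Lx),\qquad\frac{(\delta L)^2}{e^{\delta L}-1}\lesssim e^{-\delta L/2},$$

so (13) again gives (16).

For the remaining angles, Equation (9) and $(|x|+\delta)^{-p}\le(|x|\delta)^{-p/2}$ give

$$\int_{\theta_0}^{\pi/2}|k(x+i\theta)-k(x+i\theta_0)|\,\delta^{p-1}d\theta\lesssim\min\{(L|x|)^{-p/2},(L|x|)^{-1-p}\}\le\Psi(Lx).$$

Now use (11) and conjugate symmetry, comparing $g(u+i\theta)$ with $g(u+i\theta_0)$ when $\theta>\theta_0$. We obtain

$$\|\mu(u)\|\lesssim\int_0^{\theta_0}\|g(u+i\theta)\|\,\delta^{p-1}d\theta+L^{-p}\|g(u+i\theta_0)\|+\frac{A(u)}L.$$

After multiplication by $N$, each term is $\lesssim A(u)$, by (16), (7) and $N\le L$. Equation (15) now gives

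$$\sum_{\sigma\in T}I(\sigma)=\frac1\pi\int N(u)\|\mu(u)\|\,du\lesssim m.$$

**Imbalance at one scale.** By (12), $N(u)\ge\frac12N(v)\operatorname{sech}(u-v)$. Hence, for every law and every multiset $T$,

$$\sum_{\sigma\in T}I(\sigma)\ge\tfrac12N_T(\tau)\,I(\tau). \tag{17}$$

Together with (4) and $I(\tau)\le m$, this proves the first bound in (5).

**Drift.** Rescale $R$ and the floors so that $\tau=1$. Then $|b(0)|=\Pi_T(1)$, and Lemma 7 settles the case $p=1$. For $p<1$, by (14) it suffices to prove

$$\int\|g^*(u)\|\operatorname{sech}u\,du\lesssim m\,L(0)^{p-1}.$$

By (8), the region $|u|\ge\log L(0)$ contributes $\lesssim m/L(0)$.

In the remaining region, $N(u)\ge L(0)e^{-|u|}\ge1$. Apply (16) at $\theta_0$, and apply (9) between $\theta_0$ and $\pi/2$, where its right side is at most $L^p\Psi(Lx)$. This gives $\|g^*(u)\|\lesssim L(u)^{p-1}A(u)$. Moreover,

$$L(u)^{p-1}\operatorname{sech}u\le2L(0)^{p-1}e^{-p|u|}.$$

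Equation (15) bounds the contribution of this region by a constant times $mL(0)^{p-1}$. □

## A.4 Laws attaining the bounds

We prove Theorem 1(c), again with $\tau=1$. Put $\Lambda=1+N_T(1)<\infty$. We first prescribe the transform and then recover a law from it.

**A transform with the prescribed zeros.** In the product defining $b$, change the sign of each factor with $\sigma>1$. On compact subsets of $S$, each factor then differs from one by $O(\min(\sigma,1/\sigma))$. The product therefore converges, is real on $\mathbb R$, satisfies (12), and has exactly the zeros $\log\sigma$ with their multiplicities.

At $u+i\theta$, the derivative of the factor for $\sigma$ has modulus $(\cosh(u-\log\sigma)+\delta)^{-1}$. The product of the other factors has modulus at most $e^{-\delta(N(u)-1)}$. Hence $|b'(u+i\theta)|\le eN(u)e^{-\delta N(u)}$.

Define

$$g(z)=b(z)\operatorname{sech}^4(z/2).$$

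The second factor has modulus $4(\cosh u+\delta)^{-2}\asymp e^{-2|u|}$, and its logarithmic derivative is bounded by $2$. Thus

$$|g(u+i\theta)|\lesssim e^{-2|u|},\qquad|g'(u+i\theta)|\lesssim e^{-2|u|}(1+N(u))e^{-\delta N(u)}\le\Lambda e^{-|u|}.$$

**Recovering the measure.** Define $\mu$ by the right side of (11). It is real and $C^1$. By (7) and (12),

$$|\mu(u)|\lesssim e^{-2|u|},\qquad|\mu'(u)|\lesssim e^{-2|u|}(1+N(u))^{1-p}\le\Lambda^{1-p}e^{-(1+p)|u|}. \tag{18}$$

The measure $\nu(ds)=\mu'(s)\,ds$ has total mass zero and total variation $\lesssim\Lambda^{1-p}$. Its transform is $g$, because

$$\begin{aligned}\int k(u-s)\mu'(s)\,ds&=\int w(\theta)\int k(u-s)\,g'(s+i\theta)\,ds\,d\theta\\&=\int w(\theta)\int k(u-s+i\theta)\,g'(s)\,ds\,d\theta=\int_{-\infty}^ug'(s)\,ds=g(u).\end{aligned}$$

The second equality shifts a contour within a closed substrip, where $k$ is bounded and $g'$ decays exponentially. The third uses (10), and the absolute bound in Lemma 6 justifies the change of order.

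**Realization as a correction.** By (18), $Z_0=\int e^{-s}|\mu'(s)|\,ds$ is finite, and it is positive because $g\not\equiv0$. Let $\log|U|$ have density $e^{-s}|\mu'(s)|/Z_0$, and set $\operatorname{sign}U=\operatorname{sign}\mu'(\log|U|)$. Then

$$\mathbb E[U\mathbf 1_{\{\log|U|\in E\}}]=\nu(E)/Z_0.$$

So $U$ is centered and has a density, and $m=\mathbb E|U|\lesssim\Lambda^{1-p}/Z_0$. Its field is $G(e^u)=g(u)/Z_0$, whose cancellation multiset is exactly $T$. Since $|g(0)|=\Pi_T(1)$, we obtain $|G(1)|\gtrsim m\,\Pi_T(1)\Lambda^{p-1}$.

**The imbalance.** Put $\mathcal I=\int|\mu(s)|\operatorname{sech}s\,ds$, and choose $\theta$ with $\delta=1/(2\Lambda)$. Since $\operatorname{artanh}y\le2y$ on $[0,1/2]$, Equation (12) gives $-\log|b(u+i\theta)|\le2\delta N(u)\le e$ for $|u|\le1$. Hence $|g(u+i\theta)|\gtrsim1$ on that segment.

Analytic continuation and integration by parts give $g(z)=\int k'(z-s)\mu(s)\,ds$ on $S$. Using (8), we find

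$$1\lesssim\int_{-1}^1|g(u+i\theta)|\,du\lesssim\delta^{-p}\int_{-2}^2|\mu|+\int_{\mathbb R}|\mu|\lesssim\Lambda^p\mathcal I+\sqrt{\mathcal I}.$$

The last step uses Cauchy–Schwarz and the bound $\int|\mu(s)|\cosh s\,ds\lesssim1$ from (18). It follows that $\mathcal I\gtrsim\Lambda^{-p}$, so

$$I(1)=\frac{\mathcal I}{\pi Z_0}\gtrsim\frac m\Lambda.$$

Finally, if $1\in T$, then $N_T(1)\ge\Lambda/2$, and (17) gives $\sum_{\sigma\in T}I(\sigma)\gtrsim m$. This completes the proof of Theorem 1. □

## A.5 The exact flow map

We prove Theorem 5. If $Y$ is Gaussian, then $U$ is conditionally a centered Gaussian vector, so statement 1 implies statement 2. The tower property shows that statement 2 implies statement 3. It remains to prove (6) and that statement 3 implies statement 1.

**Posterior expansion.** Let $\varphi$ be the standard Gaussian density, and put $\ell=\log\rho$, $h=(1-t)/t$ and $y=x/t$. Given $X_t=x$, we have $Y=y-hZ$ and $V=y-Z/t$, and $Z$ has density $q(z)\propto\varphi(z)\rho(y-hz)$. Write

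$$Q(z)=\nabla^3\ell(x)[z,z,z],\qquad\eta=\nabla\Delta\ell(x).$$

All asymptotics below are for $t\uparrow1$ and are locally uniform in $x$. Errors in densities are measured in $L^1((1+\|z\|^3)\,dz)$.

Let $\varphi_h$ be the Gaussian density proportional to

$$\varphi(z)\exp\big(-h\nabla\ell(y)^\top z+\tfrac12h^2z^\top\nabla^2\ell(y)z\big).$$

It has mean $a=O(h)$ and covariance $\mathrm{Id}+O(h^2)$. On $\|z\|\le h^{-1/2}$, the displayed exponent is $O(h^{1/2})$. On the same region, $\ell(y-hz)-\ell(y)$ exceeds that exponent by $-h^3Q(z)/6+o(h^3)\|z\|^3$.

Outside this region the Gaussian tails are $o(h^3)$. So is the tail of $\varphi(z)\rho(y-hz)$, because $\int\rho(y-hz)\,dz=h^{-d}$ and $(1+\|z\|^3)\varphi(z)$ is exponentially small in $1/h$ there. Since $\int Q\varphi=0$, normalization gives

$$q=\varphi_h-\tfrac16h^3Q\varphi+o(h^3).$$

As $\int zQ\varphi=3\eta$, the density $q$ has mean $\bar z=a-h^3\eta/2+o(h^3)$ and covariance $\Sigma=\mathrm{Id}+O(h^2)$. Let $\varphi_h^0=\varphi_h(a+\cdot)$, which is even. Expanding the shift by $\bar z-a$, and using $\nabla\varphi_h^0\to-z\varphi$, we obtain

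$$q(\bar z+z)=\varphi_h^0(z)-\tfrac16h^3\big(Q(z)-3\eta^\top z\big)\varphi(z)+o(h^3). \tag{19}$$

**The flow near the endpoint.** The posterior density of $Y$ at $y'$ is proportional to $\rho(y')e^{-\|y-y'\|^2/(2h^2)}$. Differentiating its mean gives $D_y\mathbb E[Y\mid X_t=x]=\Sigma$, and hence $D_y\bar z=(\mathrm{Id}-\Sigma)/h=O(h)$. Since $v=y-\bar z/t$, we have $v\to x$ and $D_xv\to\mathrm{Id}$ locally uniformly.

Thus $v$ and $D_xv$ extend continuously to $t=1$. Standard ODE theory shows that $f_*$ is defined and $C^1$ near that endpoint, satisfies $\partial_tf_*+D_xf_*\,v=0$, and has $D_xf_*\to\mathrm{Id}$. Therefore

$$U=-D(Z-\bar z),\qquad D=D_xf_*/t\to\mathrm{Id}.$$

**Arbitrary floors.** Because $U$ has conditional mean zero, we may subtract a linear term from the score. Define

$$\chi_\tau(u)=\omega_\tau(\|u\|^2)\,u,\qquad\omega_\tau(s)=(1+\tau^2)^{3/2}\big[(s+\tau^2)^{-1/2}-(1+\tau^2)^{-1/2}\big].$$

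Then $\mathbb E[\chi_\tau(U)\mid X_t=x]=(1+\tau^2)^{3/2}B_\tau(x,t)$. We can rewrite

$$\omega_\tau(s)=\frac{(1+\tau^2)(1-s)}{\sqrt{s+\tau^2}\,\big(\sqrt{s+\tau^2}+\sqrt{1+\tau^2}\big)}.$$

For $s>0$, this extends continuously to $\tau=\infty$ with $\omega_\infty(s)=(1-s)/2$. The inequality $s(1+\tau^2)/(s+\tau^2)\le\max(1,s)$ gives $\|\chi_\tau(u)\|\le1+\|u\|^3$ for all $\tau\in[0,\infty]$. Each $\omega_\tau$ is strictly decreasing.

Suppose that $t_j\uparrow1$ and $\tau_j\to\tau\in[0,\infty]$. The score is odd, so the even term in (19) contributes nothing. Let $\xi\sim N(0,\mathrm{Id})$ and $W=\|\xi\|^2$. Dominated convergence gives

$$\begin{aligned}h_j^{-3}(1+\tau_j^2)^{3/2}B_{\tau_j}(x,t_j)&\longrightarrow\tfrac16\,\mathbb E\big[\omega_\tau(W)\,\xi\,(Q(\xi)-3\eta^\top\xi)\big]\\&=\frac{\mathbb E[\omega_\tau(W)\,W(W-d-2)]}{2d(d+2)}\;\eta.\end{aligned} \tag{20}$$

The equality uses the second and fourth moments of a uniform direction on the sphere. Since $\mathbb E[W(W-d-2)]=0$, the numerator equals

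$$\mathbb E\big[(\omega_\tau(W)-\omega_\tau(d+2))\,W(W-d-2)\big]<0.$$

A constant floor in (20) proves (6). Under statement 3, pass to a subsequence along which $\tau_j$ converges in $[0,\infty]$. Equation (20) then gives $\nabla\Delta\ell=0$ on a dense set, and hence everywhere by continuity.

**Identifying the density.** We now know that $\Delta\ell=2dc$ for a constant $c$, so $\ell_0=\ell-c\|x\|^2$ is harmonic. The average of $\ell$ over the unit ball centered at $x$ is $\ell(x)+cd/(d+2)$. By Jensen's inequality and $\int\rho=1$, this average is bounded above uniformly in $x$. Hence $\ell_0\le C(1+\|x\|^2)$.

The mean-value property and the identity $|\ell_0|=2\max(\ell_0,0)-\ell_0$ show that the mean of $|\ell_0|$ over a sphere of radius $r$ is $O(r^2)$. Interior derivative estimates, with $r\to\infty$, make all third derivatives of $\ell_0$ vanish. Thus $\ell$ is a polynomial of degree at most two. Since $e^\ell$ is a probability density, $Y$ is Gaussian. □
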